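\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{When Imitation Does Not Pay:\\ Monotone Clone-Robust Weighting in Arbitrary Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clone-robust weighting functions make similar posts share their visibility, so that a feed cannot be captured by near-duplicates. Since weights then depend on content, authors can also manipulate them by rewriting their own post. We ask whether imitation can be made unprofitable: a post that moves weakly closer to every other post should never gain weight.
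We construct a clone-robust weighting function with this property on every pseudo-metric space and for every locality radius. It performs a random descent through single-linkage clusters, and can be evaluated exactly in polynomial time. Its Lipschitz bounds exceed those of the neighborhood-graph construction of Berriaud, Wangsutthitham and Wattenhofer by a factor linear in the number of posts.
That construction, in contrast, rewards imitation on some finite metric space whenever its graph weighting function is positive and $1$-local, or satisfies clone-sharing domination.
Finally, we show that for every clone-robust graph weighting function, at any locality radius, adding some edge lowers the weight of a third vertex. Bystander contraction is therefore unsatisfiable on its own, which settles the two questions on edge-sharing left open by these authors.
\end{abstract}

\noindent\textbf{Keywords:} Clone-Robustness, Monotonicity, Graph Weighting Function, Metric Spaces

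\section{Introduction}

Suppose that you write for a platform that discounts redundant content. Today's feed contains a hundred posts, and ninety-nine of them, yours included, cover the same story. You would like more readers. You could look for a new angle, but instead you borrow a paragraph from the one post on a different subject. Your post is now exactly as close to the crowd as before, and closer to the outsider. Under the standard clone-robust weighting for arbitrary metrics, this edit can raise your share of the feed from less than $1\%$ to more than $17\%$ (Example~\ref{ex:gain}).

Clone-robust weighting functions~\cite{BW,BWW} are designed against attackers who \emph{add} posts, and their axioms say little about authors who \emph{change} them. Continuity limits how fast a weight can vary, but leaves the direction open. The direction matters once revenue depends on visibility, since authors will then write whatever the weights reward. It also matters for explainability. An author who is told that a post was discounted for resembling others should be able to conclude that resembling them less cannot hurt.

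This suggests the following question: \emph{does every metric space admit a clone-robust weighting function under which imitation never pays?} Uniform weights never reward imitation, but ignore clones. Weights that are uniform over classes of perfect clones do not reward it either, but are discontinuous. The difficulty comes from the fact that a distance has two ends. A post that becomes more original also makes its former neighbors more original, and all of them compete for one unit of weight.

\paragraph{Contribution \& Outline.}
We formalize the requirement as \emph{imitation-proofness} (Section~\ref{sec:def}), and answer the question positively for all pseudo-metric spaces (Section~\ref{sec:construction}). Our function satisfies all the axioms of~\cite{BWW} with polynomial Lipschitz constants, and is computable in polynomial time (Theorem~\ref{thm:main}). It retains their bound on the visibility of a campaign, up to a factor of four in the error term (Corollary~\ref{cor:budget}).

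We then examine earlier constructions (Section~\ref{sec:existing}). The volumetric weights of Euclidean space turn out to be imitation-proof (Proposition~\ref{prop:euclid}). The neighborhood-graph construction for arbitrary metrics loses this property whenever its graph weighting function is positive and $1$-local, or satisfies clone-sharing domination (Theorem~\ref{thm:reward}).

Finally, we consider campaigns that make their own posts more alike (Section~\ref{sec:coalitions}). No clone-robust graph weighting function protects third parties from this, whatever its locality radius (Theorem~\ref{thm:solidarity}). Consequently, the edge-sharing impossibility of~\cite{BWW} holds for every radius and needs no condition on the endpoints (Corollary~\ref{cor:edge}).

\section{Related Work}

\paragraph{Clone-Robust Weighting.}
Independence of clones originates in voting theory~\cite{Tideman}. Weights that withstand approximate clones were proposed by Procaccia, Schiffer and Zhang~\cite{PSZ}, and axiomatized by Berriaud and Wattenhofer~\cite{BW}, who constructed them in Euclidean spaces. Our starting point is the work of Berriaud, Wangsutthitham and Wattenhofer~\cite{BWW}, from which we take the Lipschitz axioms, the notion of graph weighting function, and the technique of obtaining regularity by averaging over a random threshold. Their weights have since been evaluated on voting advice applications~\cite{VAA} and on benchmark aggregation~\cite{Lin}.

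Closest to our question are the edge-sharing axioms of~\cite{BWW}, which ask that the endpoints of a deleted edge gain weight in equal proportion while all other vertices yield weight. The authors prove that this combination is incompatible with $1$-locality, report numerical evidence against a weaker version, and leave larger radii open. We separate the two sides of the requirement, and obtain a construction for endpoints in metric spaces and an impossibility for bystanders in graphs.

\paragraph{Monotonicity Axioms.}
Imitation-proofness adapts a familiar idea. Myerson's stability~\cite{Myerson} and the score monotonicity of centrality measures~\cite{BV} both fix the direction in which a link may affect a node. In spanning tree games, cost monotonicity~\cite{DK} requires that an agent's cost share does not fall when one of its edges becomes more expensive. Diversity measures are likewise asked to be monotone in the distances~\cite{MP}, although they score a whole set and do not divide a fixed total. Our condition on bystanders is in the spirit of the solidarity axioms of fair allocation~\cite{Thomson}.

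\paragraph{Weights on Hierarchies.}
Our construction uses single-linkage clusters~\cite{CM}, and divides weight evenly at each branching, as the equal-splits index does on phylogenetic trees~\cite{RM}. We add two ingredients: an eligibility test, which yields monotonicity, and a stopping rule based on cluster size, which yields continuity while preserving locality.

\section{Imitation-Proof Weighting Functions}\label{sec:def}

Let $(M,d)$ be a pseudo-metric space of posts. Distinct posts at distance zero are \emph{perfect clones}. A \emph{weighting function} $f$ maps every finite non-empty set $S\subseteq M$ to a probability distribution $f(S)$ on $S$. We first recall the axioms of~\cite{BWW}.

\begin{definition}[Clone-Robustness~\cite{BWW}]\label{def:cr}
Let $\alpha>0$. A weighting function $f$ is \textbf{$\alpha$-clone-robust} if, for every $n\geq1$, there are constants $L_n,L_n',L_n''$ such that the following hold for all $S\subseteq M$ with $|S|=n$ and all $x,y\in S$.
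\begin{itemize}
\item \textbf{Positivity:} $f(S)(x)>0$.
\item \textbf{Symmetry:} $f(S)(x)=f(S)(\sigma(x))$ for every distance-preserving permutation $\sigma$ of $S$.
\item \textbf{Clone Fairness:} $|f(S)(x)-f(S)(y)|\leq L_n\,d(x,y)$.
\item \textbf{Continuity:} $|f(S)(x)-f(\pi(S))(\pi(x))|\leq L_n'\max_{u\in S}d(u,\pi(u))$ for every injection $\pi:S\to M$.
\item \textbf{Locality:} if $d(x,y)\geq\alpha$, then $|f(S\cup Z)(y)-f(S)(y)|\leq L_n''\max_{z\in Z}d(x,z)$ for every finite non-empty $Z\subseteq M\setminus S$.
\end{itemize}
\end{definition}

An edit may bring a post closer to some posts and take it farther from others, and we do not prescribe how such a trade should be valued. We only constrain edits that increase no distance.

\begin{definition}[Imitation-Proofness]\label{def:ip}
Let $x\in S$, let $x'\in M\setminus S$, and let $S'=(S\setminus\{x\})\cup\{x'\}$. Replacing $x$ by $x'$ is an \emph{imitation} if
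\[
d(x',u)\leq d(x,u)\qquad\text{for all }u\in S\setminus\{x\}.
\]
A weighting function $f$ is \textbf{imitation-proof} if $f(S')(x')\leq f(S)(x)$ for every imitation.
\end{definition}

In a Euclidean embedding, for instance, projecting a post that lies outside the convex hull of the other posts onto that hull is an imitation.

The restriction to a single post is necessary. Suppose that $d(x,y)\geq\alpha$, and that $x_1$ is a perfect clone of $x$. Symmetry and locality force the weights $(\frac14,\frac14,\frac12)$ on $(x,x_1,y)$. If $x$ and $x_1$ are both replaced by perfect clones of $y$, then no distance increases, and each of them receives $\frac13$.

\section{Construction based on Cluster Descent}\label{sec:construction}

Consider first a single similarity graph, and suppose that we choose a connected component uniformly and then a vertex in it. A post can profit from joining two components, since it thereby gains access to the weight of a smaller one. Giving no weight to cut vertices removes this incentive. However, a component may have a very large diameter, so that sharing its weight among its vertices is not local. We therefore refine the chosen component at smaller and smaller radii, until it has too few vertices to be wide.

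A \emph{filtration} on a finite set $S$ is a sequence $\bG=(G_0,G_1,\dots)$ of graphs on $S$ such that $G_0$ is complete and $E(G_0)\supseteq E(G_1)\supseteq\cdots$. A set is \emph{connected in $G_j$} if it is empty or induces a connected subgraph of $G_j$. A \emph{$j$-cluster} is the vertex set of a connected component of $G_j$, always regarded together with its level $j$. Every $j$-cluster $C$ has a unique chain of \emph{ancestors} $S=C_0\supseteq\dots\supseteq C_j=C$, where $C_i$ is an $i$-cluster.

\begin{definition}[Cluster Descent]\label{def:descent}
Let $C$ be a $j$-cluster of $\bG$ with ancestors $C_0,\dots,C_j$.
\begin{itemize}
\item $C$ is \textbf{terminal} if $|C|\leq2^j$.
\item The \textbf{children} of $C$ are its one-element subsets if $C$ is terminal, and the $(j+1)$-clusters contained in $C$ otherwise.
\item A child $D$ of $C$ is \textbf{eligible} if $C_i\setminus D$ is connected in $G_i$ for every $0\leq i\leq j$.
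\end{itemize}
The descent starts at the $0$-cluster $S$, and chooses an eligible child of the current cluster uniformly at random. If the current cluster is terminal, it outputs the element of this child. Otherwise, it continues from this child. We write $p_{\bG}(x)$ for the probability that the output is $x$.
\end{definition}

Every cluster of level $J:=\lceil\log_2|S|\rceil$ is terminal, so the descent only depends on $G_0,\dots,G_J$.

\begin{example}
Let $G_1$ be the path $a-b-c$, and let $G_2$ have no edges. The descent passes to the $1$-cluster $\{a,b,c\}$, whose children are its three singletons. The child $\{b\}$ is not eligible, so $p_{\bG}=(\frac12,0,\frac12)$. If the edge $\{b,c\}$ is deleted from $G_1$, the weights become $(\frac14,\frac14,\frac12)$, and neither endpoint loses. Without the eligibility test, the weight of $b$ would have fallen from $\frac13$ to $\frac14$.
\end{example}

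The next two lemmas show that the descent never gets stuck, and that the behavior in this example is general.

\begin{lemma}\label{lem:progress}
Every cluster reached by the descent has an eligible child. Hence, $p_{\bG}$ is a probability distribution on $S$.
\end{lemma}

\begin{lemma}\label{lem:monotone}
Let $h\geq1$, and let $\{x,y\}$ be an edge of $G_h$ that is not an edge of $G_{h+1}$. Let $\bG'$ be the filtration obtained by deleting this edge from $G_h$ only. Then $p_{\bG'}(x)\geq p_{\bG}(x)$.
\end{lemma}

The idea behind Lemma~\ref{lem:monotone} is that a post with positive weight is not a cut vertex of any cluster on its path. It can thus alter these clusters only by leaving one of them on its own. This creates at most one additional competitor, and when it does, the post previously held at most half of the weight of its cluster.

For $\tau\geq0$, let $\bG^\tau(S)$ be the filtration in which distinct posts $u,v\in S$ are adjacent at level $j\geq1$ if and only if $d(u,v)\leq\tau/2^j$. Averaging over $\tau$ gives our main result.

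\begin{theorem}\label{thm:main}
Let $(M,d)$ be a pseudo-metric space, let $\alpha>0$, and let $\nu$ be a probability density with support $[0,\alpha]$, bounded by $\overline\nu$. Then
\[
F_\nu(S)(x):=\int_0^\alpha\nu(\tau)\,p_{\bG^\tau(S)}(x)\,d\tau
\]
is an imitation-proof and $\alpha$-clone-robust weighting function, with
\[
L_n=4\overline\nu n^2,\qquad L_n'=4\overline\nu n^3,\qquad L_n''=8\overline\nu n^2.
\]
For $|S|=n\geq2$, all the weights $F_\nu(S)$ can be computed with $O(n^4\log^3n)$ arithmetic operations, $O(n^2)$ evaluations of $d$, and $O(n^2\log n)$ evaluations of the cumulative distribution function of $\nu$.
\end{theorem}

The theorem and both lemmas are proved in Appendix~\ref{app:main}. If all positive distances in $S$ exceed $\alpha/2$, then $F_\nu$ gives the same weight to every class of perfect clones, as one would expect.

\paragraph{Implications for Duplication Attacks.}
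The proof of locality controls all distant posts simultaneously. This yields the bound of~\cite[Corollary~4.4]{BWW} on the visibility of a campaign, with the constant $8$ in place of $2$.

\begin{corollary}\label{cor:budget}
Let $t\in S$, and let $Z\subseteq M\setminus S$ be a finite set of posts within distance $\rho$ of $t$. Then
\[
\sum_{z\in Z\cup\{t\}}F_\nu(S\cup Z)(z)\;\leq\sum_{y\in S:\ d(t,y)<\alpha}F_\nu(S)(y)\;+\;8\overline\nu|S|^2\rho.
\]
\end{corollary}

\begin{proof}
The proof of locality in Appendix~\ref{app:main} shows that, outside a set of parameters $\tau$ of measure at most $8|S|^2\rho$, every $y\in S$ with $d(t,y)\geq\alpha$ has the same probability under $\bG^\tau(S)$ and $\bG^\tau(S\cup Z)$. For these $\tau$, the total probability of the remaining posts is also the same, and it bounds that of $Z\cup\{t\}$. For the other $\tau$, the latter is at most one. Integrating gives the claim.
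\end{proof}

\section{Imitation under Existing Weighting Functions}\label{sec:existing}

\subsection{Volumetric Weighting Functions}

For a finite set $S$ in a Euclidean space and $r>0$, the volumetric weights of~\cite{BW} are
\[
g_r(S)(x):=\frac{1}{\Vol\big(\bigcup_{u\in S}B_r(u)\big)}\int_{B_r(x)}\frac{dz}{|S\cap B_r(z)|},
\]
where $B_r$ denotes the closed ball of radius $r$. The reflection argument known as polarization~\cite{BS} shows that they do not reward imitation.

\begin{proposition}\label{prop:euclid}
In every finite-dimensional Euclidean space, $g_r$ is imitation-proof. Hence, so is every average of the functions $g_r$ with respect to a fixed distribution of radii.
\end{proposition}

\begin{proof}
Consider an imitation replacing $x$ by $x'$. We may assume that $T:=S\setminus\{x\}$ is non-empty. Set $c(z):=|T\cap B_r(z)|$ and
\[
a(v):=\int_{B_r(v)}\frac{dz}{1+c(z)},\qquad V(v):=\Vol\Big(\bigcup_{u\in T\cup\{v\}}B_r(u)\Big).
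\]
We must show that $a(x)/V(x)\geq a(x')/V(x')$.

Let $\sigma$ be the reflection in the bisecting hyperplane of $x$ and $x'$. It maps $E:=B_r(x')\setminus B_r(x)$ onto $B_r(x)\setminus B_r(x')$. Both $E$ and $T$ lie in the closed half-space containing $x'$, so $c(\sigma z)\leq c(z)$ for $z\in E$. Therefore,
\begin{align*}
\Delta:=V(x)-V(x')&=\Vol\{z\in E: c(\sigma z)=0<c(z)\}\geq0,\\
a(x)-a(x')&=\int_E\Big(\frac1{1+c(\sigma z)}-\frac1{1+c(z)}\Big)dz\geq\frac\Delta2.
\end{align*}
Moreover, for any $u\in T$,
\[
a(x')\leq\Vol\big(B_r(x')\setminus B_r(u)\big)+\tfrac12\Vol\big(B_r(x')\cap B_r(u)\big)=\tfrac12\Vol\big(B_r(x')\cup B_r(u)\big)\leq\tfrac12V(x').
\]
Thus $a(x)/V(x)\geq(a(x')+\Delta/2)/(V(x')+\Delta)\geq a(x')/V(x')$.
\end{proof}

\subsection{Weighting Functions based on Neighborhood Graphs}

We recall the framework of~\cite{BWW}. Two vertices of a graph are \emph{twins} if they have the same closed neighborhood, and \emph{cloning} a vertex means adding a twin of it. A \emph{graph weighting function} $w$ assigns to every finite graph a probability distribution on its vertices. For an integer $k\geq1$, it is \emph{$k$-clone-robust} if it is invariant under isomorphisms (\emph{symmetry}), and if cloning a vertex $x$ preserves the weight of every vertex at graph distance more than $k$ from $x$ (\emph{$k$-locality}).

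For such a function $w$, and $\nu$ as in Theorem~\ref{thm:main}, the weighting function
\[
f_{\nu,w}(S)(x):=\int_0^\alpha\nu(r)\,w(G_r(S))(x)\,dr
\]
is $k\alpha$-clone-robust with constants $2\overline\nu n$, $2\overline\nu n^2$ and $2\overline\nu n$~\cite[Theorem~4.3]{BWW}. Here $G_r(S)$ joins the posts at distance at most $r$. The standard choice is the class-uniform function $w^{\mathrm{CU}}$, which splits weight evenly among twin classes, and then evenly within each class. We use the following fact.

\begin{lemma}[{\cite[Lemma~A.1]{BWW}}]\label{lem:cluster}
Let $w$ be $k$-clone-robust for some $k$, and let $G$ be a disjoint union of $m$ cliques. Then every vertex of a clique $C$ of this union has weight $1/(m|C|)$.
\end{lemma}

Any effect of an edge on $w$ can be reproduced by an imitation in a metric space.

\begin{lemma}\label{lem:transfer}
Let $e=\{x,y\}$ be an edge of a graph $G$. In some finite metric space containing $S=V(G)$, there is an imitation replacing $x$ by $x'$ that only shortens the distance to $y$, and for which, identifying $x'$ with $x$,
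\[
f_{\nu,w}(S')-f_{\nu,w}(S)=\theta\,\big(w(G)-w(G-e)\big),\qquad\text{where }\theta:=\int_{\alpha/2}^\alpha\nu(r)\,dr>0.
\]
\end{lemma}

\begin{proof}
On $V(G)\cup\{x'\}$, assign distance $\alpha/2$ to the edges of $G-e$, and to the pairs formed by $x'$ and a neighbor of $x$ in $G$. Assign distance $\alpha$ to all other pairs. This is a metric, since all positive distances lie in $[\alpha/2,\alpha]$. For $r<\alpha/2$, both $G_r(S)$ and $G_r(S')$ have no edges. For $\alpha/2\leq r<\alpha$, they equal $G-e$ and $G$ respectively.
\end{proof}

\begin{example}\label{ex:gain}
Let $G-e$ consist of a clique on $n-1\geq2$ vertices and an isolated vertex $y$, and let $e$ join $y$ to a vertex $x$ of the clique. Then $G$ has three twin classes, one of which is $\{x\}$. For uniform $\nu$, the imitation of Lemma~\ref{lem:transfer} raises the weight of $x$ under $f_{\nu,w^{\mathrm{CU}}}$ from $\frac1{2n}+\frac1{4(n-1)}$ to $\frac1{2n}+\frac16$. The case $n=100$ is the example of the introduction.
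\end{example}

The problem extends to the functions that~\cite{BWW} design for explainability. Let $G_x^i$ denote $G$ with $i$ clones of $x$ added, and let $\chi^G_{y\to x}:=w(G)(y)-w(G_x^1)(y)$. The function $w$ satisfies \emph{$\ell$-clone-sharing domination} if $\chi^G_{z\to x}\leq\chi^G_{y\to x}$ for all graphs $G$ and all vertices $x,y,z$, not necessarily distinct, such that $N^\ell[x]\cap N^\ell[z]\subseteq N^\ell[x]\cap N^\ell[y]$. Here $N^\ell[v]$ is the set of vertices within graph distance $\ell$ of $v$.

\begin{theorem}\label{thm:reward}
Let $w$ be a $k$-clone-robust graph weighting function. Suppose that
\begin{enumerate}
\item[(a)] $k=1$, and $w$ gives positive weight to the middle vertex of the path $P_3$; or
\item[(b)] $w$ satisfies $\ell$-clone-sharing domination for some $\ell\geq1$.
\end{enumerate}
Then $f_{\nu,w}$ fails to be imitation-proof on some finite metric space.
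\end{theorem}

The proof is given in Appendix~\ref{app:negative}. In the notation of~\cite{BWW}, case~(a) covers $w^{\mathrm{CU}}$, the quotient lifts $Qw$ of positive symmetric functions, and both maximal-clique rules. Case~(b) covers all the diffused functions $D_\ell\circ Qw$. Within the graph framework, a designer must thus choose between domination and imitation-proofness.

\section{Impossibility of Protecting Bystanders}\label{sec:coalitions}

We saw in Section~\ref{sec:def} that two clones can always profit from jointly copying a distant post. One may still hope that a campaign cannot profit from making its \emph{own} posts more alike. As a campaign may own all posts but one, this amounts to the following condition on graphs.

\begin{definition}[Solidarity]
A graph weighting function $w$ satisfies \textbf{solidarity} if $w(G-e)(z)\leq w(G)(z)$ for every graph $G$, every edge $e$ of $G$, and every vertex $z\notin e$.
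\end{definition}

\begin{theorem}\label{thm:solidarity}
For every $k\geq1$, no $k$-clone-robust graph weighting function satisfies solidarity.
\end{theorem}

The proof, in Appendix~\ref{app:negative}, divides the vertices of one graph into three groups. For each group, we add edges elsewhere until the weights can be estimated, and the three estimates sum to less than one. Locality is only used between different connected components, which is why $k$ plays no role.

By Lemma~\ref{lem:transfer}, every function $f_{\nu,w}$ therefore admits a feed in which a campaign strictly increases its total weight by bringing two of its own posts closer together.

Theorem~\ref{thm:solidarity} also completes the study of edge-sharing in~\cite{BWW}. Their \emph{bystander contraction} requires, among other things, that every graph $G$ and edge $e$ admit a factor $\eta_{G,e}\in(0,1]$ with
\begin{equation}\label{eq:contraction}
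w(G-e)(z)\leq\eta_{G,e}\,w(G)(z)\qquad\text{for all }z\notin e.
\end{equation}
They rule it out for $k=1$ in combination with proportional gains for the endpoints~\cite[Theorem~6.4]{BWW}. They ask for a human-checkable proof under the weaker condition of non-negative endpoint sharing, and for an extension to $k\geq2$. Since~\eqref{eq:contraction} implies solidarity, we obtain both.

\begin{corollary}\label{cor:edge}
For every $k\geq1$, no $k$-clone-robust graph weighting function satisfies~\eqref{eq:contraction} for all $G$ and $e$. In particular, none satisfies bystander contraction.
\end{corollary}

This also excludes the relaxation without equality for distant vertices, which was found numerically to be feasible on graphs with at most seven vertices~\cite[Appendix~D]{BWW}. Our obstruction is much larger, with $1596$ vertices.

\section{Discussion}

\paragraph{Summary of Results.}
Clone-robustness and imitation-proofness are compatible in every pseudo-metric space. The volumetric weights already have both properties in Euclidean space, whereas the neighborhood-graph weights covered by Theorem~\ref{thm:reward} do not. Protection against a campaign's imitation of itself is unavailable throughout the neighborhood-graph framework.

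\paragraph{Practical Considerations.}
A feed only needs samples from $F_\nu(S)$. Given the distances and a draw of $\tau$, one sample costs $O(n^2\log^2n)$ operations. The construction nevertheless has drawbacks. Our Lipschitz bounds are larger than those of $f_{\nu,w}$ by a factor of order $n$. As with any single-linkage method, a long chain of closely spaced posts is treated as one cluster at the first level. Finally, we make no claim that $F_\nu$ satisfies metric analogues of the clone-sharing properties of~\cite{BWW}.

\paragraph{Future Work.}
Two questions remain open. First, Theorem~\ref{thm:reward} does not cover all graph weighting functions, and some $f_{\nu,w}$ might be imitation-proof. Our descent couples several radii, and we do not know whether this is necessary. Second, Theorem~\ref{thm:solidarity} concerns graphs. A clone-robust weighting function that is not of the form $f_{\nu,w}$ might still protect bystanders in every metric space.

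\appendix

\section{Proof of the Main Theorem}\label{app:main}

We start with an elementary observation, use it to prove Lemmas~\ref{lem:progress} and~\ref{lem:monotone}, and then verify the properties of $F_\nu$ one by one. Throughout, we use that a set connected in $G_j$ is also connected in $G_i$ for every $i\leq j$.

\begin{lemma}\label{lem:leaf}
Let $C$ be a $j$-cluster with at least two children, and let $a\in C$. Then $C$ has a child $D$ such that $a\notin D$ and $C\setminus D$ is connected in $G_j$.
\end{lemma}

\begin{proof}
The children partition $C$ into sets that are connected in $G_j$. Contracting each of them in $G_j[C]$ gives a connected graph with at least two vertices. A spanning tree of this graph has at least two leaves, so one leaf is a child $D$ that does not contain $a$. The rest of the tree connects the other children, so $C\setminus D$ is connected in $G_j$.
\end{proof}

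\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $C$ be a $j$-cluster reached by the descent, with ancestors $C_0,\dots,C_j$. If $j\geq1$, then $C$ is an eligible child of $C_{j-1}$. In all cases, therefore,
\begin{equation}\label{eq:reached}
C_i\setminus C\text{ is connected in }G_i\quad\text{for all }i\leq j.
\end{equation}
If $C$ has a single child, this child equals $C$ as a set, and is eligible by~\eqref{eq:reached}. Assume now that $C$ has at least two children. If $C=S$, all ancestors equal $S$, and any child provided by Lemma~\ref{lem:leaf} is eligible.

Otherwise, let $h<j$ be the largest index with $C_h\neq C$. Since $C_h$ is connected in $G_h$, there is an edge $\{a,b\}$ of $G_h$ with $a\in C$ and $b\in C_h\setminus C$. Let $D$ be given by Lemma~\ref{lem:leaf} for this vertex $a$. For $h<i\leq j$, the set $C_i\setminus D=C\setminus D$ is connected in $G_i$. For $i\leq h$, the set $C_i\setminus D$ is the union of $C_i\setminus C$ and $C\setminus D$. Both are connected in $G_i$, and the edge $\{a,b\}$ joins them. Hence $D$ is eligible.
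\end{proof}

We can now write $p_{\bG}$ explicitly. Fix $x\in S$, let $C_j$ be the $j$-cluster containing $x$, and let $s\leq J$ be the first level at which this cluster is terminal. Let $e_j$ be the number of eligible children of $C_j$. Then
\begin{equation}\label{eq:product}
p_{\bG}(x)=
\begin{cases}
\prod_{j=0}^s 1/e_j&\text{if the child of $C_j$ containing $x$ is eligible for all $j\leq s$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
In particular, $p_{\bG}(x)$ is determined by $G_0,\dots,G_s$.

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
We may assume that $p_{\bG}(x)>0$, and we use the notation of~\eqref{eq:product} for $\bG$. If $h>s$, then $p_{\bG'}(x)=p_{\bG}(x)$, so assume that $h\leq s$. Since $\{x\}$ is an eligible child of $C_s$,
\begin{equation}\label{eq:noncut}
C_i\setminus\{x\}\text{ is connected in }G_i\quad\text{for all }i\leq s.
\end{equation}

\emph{Case 1: $x$ has a neighbor other than $y$ in $G_h$.}
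By~\eqref{eq:noncut}, the set $C_h$ stays connected after the deletion. The two filtrations thus have the same clusters and the same children. Deleting an edge cannot make a set connected, so no child becomes eligible, and no $e_j$ increases. The eligibility of a child containing $x$ does not involve any edge at $x$, so these children stay eligible. The claim follows from~\eqref{eq:product}.

\emph{Case 2: $y$ is the only neighbor of $x$ in $G_h$.}
By~\eqref{eq:noncut}, the deletion splits $C_h$ into exactly two $h$-clusters, namely $\{x\}$ and $K:=C_h\setminus\{x\}$. The probability $q$ of reaching $C_{h-1}$ only depends on $G_0,\dots,G_{h-1}$, so it is the same in both filtrations. By~\eqref{eq:product},
\[
p_{\bG}(x)\leq\frac{q}{e_{h-1}\,e_h}.
\]
The cluster $C_{h-1}$ is not terminal, and the eligibility of its children is tested in the unchanged graphs $G_0,\dots,G_{h-1}$. Its children other than $C_h$ thus keep their status. The eligible child $C_h$ is replaced by $K$ and $\{x\}$, and the latter is eligible by~\eqref{eq:noncut}. Once the descent in $\bG'$ has chosen $\{x\}$, it outputs $x$.

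If $K$ is not eligible in $\bG'$, then $p_{\bG'}(x)=q/e_{h-1}\geq p_{\bG}(x)$. If $K$ is eligible, then
\[
p_{\bG'}(x)=\frac{q}{e_{h-1}+1}\geq\frac{q}{2e_{h-1}},
\]
and it suffices to show that $e_h\geq2$.

The vertex $x$ is isolated in $G_{h+1}$, because its only edge in $G_h$ is absent from $G_{h+1}$. Hence $\{x\}$ is a child of $C_h$ in $\bG$, whether or not $C_h$ is terminal, and it is eligible by~\eqref{eq:noncut}. As $y\in C_h$, it is not the only child. Lemma~\ref{lem:leaf} thus gives a child $D\not\ni x$ such that $C_h\setminus D$ is connected in $G_h$. For $i<h$, we have
\[
C_i\setminus D=(C_i\setminus K)\cup(C_h\setminus D).
\]
The first set on the right is connected in $G_i$ because $K$ is eligible, the second is connected in $G_i$ as well, and both contain $x$. Therefore, $D$ is a second eligible child of $C_h$ in $\bG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
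Let $|S|=n$ and $J=\lceil\log_2n\rceil$. Since $2^J<2n$, we have
\begin{equation}\label{eq:sum}
\sum_{j=1}^J2^j<4n.
\end{equation}
Distinct posts $u,v$ are adjacent at level $j\geq1$ of $\bG^\tau(S)$ exactly when $\tau\geq2^jd(u,v)$. We repeatedly use the following fact: if two integrands with values in $[0,1]$ agree outside a set of Lebesgue measure $\lambda$, then their integrals against $\nu$ differ by at most $\overline\nu\lambda$.

\begin{itemize}
\item \textbf{Well-definedness and Positivity.}
The map $\tau\mapsto p_{\bG^\tau(S)}$ is piecewise constant, with breakpoints among the values $2^jd(u,v)$ for $1\leq j\leq J$. By Lemma~\ref{lem:progress}, $F_\nu(S)$ is a probability distribution. For all sufficiently small $\tau$, two posts are adjacent at a level $j\geq1$ exactly when they are perfect clones. Every cluster is then a clique, every child is eligible, and $p_{\bG^\tau(S)}(x)>0$ for all $x$ by~\eqref{eq:product}. These parameters have positive mass, since $0$ lies in the support of $\nu$.

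\item \textbf{Imitation-Proofness.}
Consider an imitation replacing $x$ by $x'$, identify these two posts, and fix $\tau$. Each graph of $\bG^\tau(S)$ is obtained from the corresponding graph of $\bG^\tau(S')$ by deleting some edges at $x$. Replace all levels above $J$ by edgeless graphs in both filtrations, which changes no probability.

Starting from $\bG^\tau(S')$, delete the surplus edges one at a time, first at level $J$, then at level $J-1$, and so on. When an edge is deleted at level $h$, level $h+1$ already agrees with $\bG^\tau(S)$, and so does not contain this edge. Lemma~\ref{lem:monotone} applies to each step, and gives $p_{\bG^\tau(S)}(x)\geq p_{\bG^\tau(S')}(x')$. It remains to integrate over $\tau$.

\item \textbf{Symmetry.}
A distance-preserving permutation of $S$ is an automorphism of every graph of $\bG^\tau(S)$, and the descent is invariant under such automorphisms.

\item \textbf{Clone Fairness.}
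Let $x,y\in S$. For $u\in S$ and $1\leq j\leq J$, the parameters $\tau$ for which $u$ lies in exactly one of the closed neighborhoods of $x$ and $y$ at level $j$ form an interval of length $2^j|d(x,u)-d(y,u)|\leq2^jd(x,y)$. By~\eqref{eq:sum}, these intervals have total length at most $4n^2d(x,y)$. Outside them, $x$ and $y$ are twins at all levels up to $J$. Exchanging them is then an automorphism of all these graphs, so they have the same probability.

\item \textbf{Continuity.}
Let $\delta:=\max_{u\in S}d(u,\pi(u))$. The map $\pi$ changes each distance by at most $2\delta$. It thus changes the adjacency of a given pair at level $j$ only for $\tau$ in an interval of length at most $2^{j+1}\delta$. Outside a set of measure at most $\binom n2\cdot8n\delta\leq4n^3\delta$, it is an isomorphism at all levels up to $J$, and hence preserves all probabilities.

\item \textbf{Locality.}
Let $t\in S$, and let $Z\subseteq M\setminus S$ be a finite set of posts within distance $\rho$ of $t$. Call $\tau\in[0,\alpha]$ \emph{good} if, for every $1\leq j\leq J$,
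\[
\tau/2^j>2\rho\qquad\text{and}\qquad|\tau/2^j-d(t,u)|>\rho\quad\text{for all }u\in S\setminus\{t\}.
\]
By~\eqref{eq:sum}, the other parameters have measure at most $\sum_{j=1}^J 2^j\cdot2n\rho\leq8n^2\rho$. We show that, for good $\tau$, every $y\in S$ with $d(t,y)\geq\alpha$ has the same probability under $\bG:=\bG^\tau(S)$ and $\bG^+:=\bG^\tau(S\cup Z)$.

By the triangle inequality, the elements of $Z\cup\{t\}$ are twins in $G_j^+$ for all $j\leq J$. For $X\subseteq S$, let $X^+:=X\cup Z$ if $t\in X$, and $X^+:=X$ otherwise. For $j\leq J$, the set $X^+$ is connected in $G_j^+$ if and only if $X$ is connected in $G_j$. Moreover, the $j$-clusters of $\bG^+$ are the sets $C^+$, where $C$ is a $j$-cluster of $\bG$.

Let $C_0,\dots,C_s$ be the clusters of $y$ in $\bG$, as in~\eqref{eq:product}. Since $t\neq y$, we have $n\geq2$, and so $1\leq s\leq J$. The set $C_s$ has at most $2^s$ elements, and is connected by edges of length at most $\tau/2^s$. Its diameter is thus at most $(2^s-1)\tau/2^s<\alpha$, so that $t\notin C_s$ and $C_s^+=C_s$. For $j<s$, we have $|C_j^+|\geq|C_j|>2^j$. Hence, $s$ is also the first terminal level of $y$ in $\bG^+$.

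It follows that, for each $j\leq s$, the map $D\mapsto D^+$ is a bijection from the children of $C_j$ to those of $C_j^+$. Since $C_i^+\setminus D^+=(C_i\setminus D)^+$ for all $i\leq j$, the child $D^+$ is eligible if and only if $D$ is. Equation~\eqref{eq:product} now gives $p_{\bG^+}(y)=p_{\bG}(y)$.

\item \textbf{Evaluation Complexity.}
Compute all distances once, and fix $\tau$. For each pair $0\leq i\leq j\leq J$, contract in $G_i$ every child of every $j$-cluster. As these children are connected in $G_i$, a child fails the eligibility condition at level $i$ exactly when it is a cut vertex of the contracted graph. All cut vertices are found by depth-first search in time $O(n^2)$~\cite{HT}. Together with~\eqref{eq:product}, this yields $p_{\bG^\tau(S)}$ in $O(n^2\log^2n)$ operations. Finally, sort the $O(n^2\log n)$ breakpoints, evaluate the descent once on each resulting interval, and weight the results by the $\nu$-masses of these intervals.\qedhere
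\end{itemize}
\end{proof}

\section{Proofs of the Impossibility Results}\label{app:negative}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
Suppose that $f_{\nu,w}$ is imitation-proof on every finite metric space. By Lemma~\ref{lem:transfer}, deleting an edge never lowers the weight that $w$ gives to one of its endpoints.

\emph{(a)} For $p,q\geq1$, consider the graph made of two disjoint cliques, of sizes $p$ and $q$, and a center adjacent to all their vertices. Let $b(p,q)$ be the weight of the center. Deleting its edges to the second clique leaves two cliques, so Lemma~\ref{lem:cluster} gives
\[
b(p,q)\leq\frac1{2(p+1)}.
\]
The vertices of either clique are twins, at distance two from those of the other. By $1$-locality, the total weight $A(p)$ of the first clique does not depend on $q$. By symmetry, that of the second is $A(q)$. Hence $b(p,q)=1-A(p)-A(q)$, and
\[
b(1,1)\leq b(1,1)+b(p,p)=2\,b(p,1)\leq\frac1{p+1}.
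\]
Letting $p\to\infty$ shows that the middle vertex of $P_3$ has weight zero, a contradiction.

\emph{(b)} Let $G$ be the path $x-y-z$. In each graph $G_x^i$, the set $N^\ell[y]$ contains all vertices, so domination gives $\chi^{G_x^i}_{x\to x}\leq\chi^{G_x^i}_{y\to x}$. Summing over $0\leq i<m$ yields
\[
w(G)(x)-w(G_x^m)(x)\leq w(G)(y)-w(G_x^m)(y)\leq w(G)(y).
\]
By symmetry, $w(G_x^m)(x)\leq1/(m+1)$. Letting $m\to\infty$, we get $w(G)(y)\geq w(G)(x)=w(G)(z)$, and so $w(G)(y)\geq\frac13$. After deleting the edge $\{y,z\}$, however, $y$ has weight $\frac14$ by Lemma~\ref{lem:cluster}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solidarity}]
Suppose that $w$ is $k$-clone-robust and satisfies solidarity. Then adding any set of edges does not lower the weight of a vertex incident to none of them. We write $w(G)(X)$ for the total weight of a vertex set $X$.

Let $m=14$ and $t=112$. Take disjoint sets $O$, $I$, $L$ and $Y$, where $|O|=|I|=m$ and $|L|=t$, and where $Y$ is the disjoint union of sets $Y_u$ of size $m-1$, one for each $u\in L$. In the graph $G$, the vertices of $O$ are isolated. Any two vertices of $I\cup L\cup Y$ are adjacent, with two exceptions: no two vertices of $I$ are adjacent, and no $u\in L$ is adjacent to a vertex of its own set $Y_u$.

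\begin{itemize}
\item \textbf{The weight of $I$.}
Fix $z\in I$, and add all edges inside $I\setminus\{z\}$. The non-edges within $I\cup L\cup Y$ now form $t+1$ disjoint stars with $m-1$ leaves each, centered at the vertices of $L\cup\{z\}$. Any permutation of these stars is realized by an automorphism, so their centers have equal weights, each at most $1/(t+1)$. No added edge is incident to $z$, so $w(G)(z)\leq1/(t+1)$. Therefore,
\[
w(G)(I)\leq\frac m{t+1}=\frac{14}{113}<\frac18.
\]

\item \textbf{The weight of $L\cup Y$.}
Let $G'$ be obtained from $G$ by adding all edges inside $I$. It has a spanning subgraph consisting of the two cliques $I\cup L$ and $Y$, and of the $m$ isolated vertices of $O$. In this subgraph, $O$ has weight $m/(m+2)$ by Lemma~\ref{lem:cluster}, and so $w(G')(O)\geq m/(m+2)$. No edge added to $G$ is incident to $L\cup Y$, hence
\[
w(G)(L\cup Y)\leq w(G')(L\cup Y)\leq1-w(G')(O)\leq\frac2{m+2}=\frac18.
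\]

\item \textbf{The weight of $O$.}
Let $G''$ be obtained from $G$ by adding all missing edges inside $L\cup Y$, which makes the vertices of $L\cup Y$ twins. Removing all but one of them leaves a graph $H$, consisting of a star with leaf set $I$ and of the isolated vertices $O$. By $k$-locality, this removal preserves the weights in $O$, so $w(G)(O)\leq w(G'')(O)=w(H)(O)$.

Fix a leaf $z\in I$, and delete all edges of $H$ except the one at $z$. The result is a disjoint union of $2m$ cliques, in which $z$ has weight $1/(4m)$ by Lemma~\ref{lem:cluster}. Thus $w(H)(z)\geq1/(4m)$ for every leaf, and
\[
w(G)(O)\leq w(H)(O)\leq1-w(H)(I)\leq\frac34.
\]
\end{itemize}

The total weight of $G$ is therefore strictly less than $\frac18+\frac18+\frac34=1$, a contradiction.
\end{proof}

\end{document}
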